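\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\NII}{\mathcal{N}_{\text{II}}}
\newcommand{\NIII}{\mathcal{N}_{\text{III}}}

\begin{document}
\title{A Short Proof of Equilibrium Uniqueness in Dynamic Spectrum Leasing with Two Sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the spectrum leasing game of Fan \emph{et al.}, in which two sellers spread limited bandwidth over a number of stages, at a linear price under which marginal revenues stay positive. Their main theorem says that the Nash equilibrium is unique if one seller's leasing period outlasts the other's by at most 12 stages. We give a proof of a few lines that needs no bound on this number. The differences between two equilibria are signed so that they have a positive sum in every stage where the equilibria disagree, while their total over all stages is zero. Uniqueness without the bound can also be deduced from known theorems on routing games, so the contribution is the proof, which is specific to two sellers. An explicit formula for the equilibrium in terms of two scalars, and a bound on its sensitivity to the reserved bandwidth, are also derived.
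\end{abstract}

\begin{IEEEkeywords}
Cognitive radio, spectrum leasing, Nash equilibrium, uniqueness.
\end{IEEEkeywords}

\section{Introduction}

In a cognitive radio network, a licensed operator can earn revenue from idle bandwidth by leasing it to secondary users. Fan \emph{et al.}~\cite{Fan} study two such sellers whose leasing periods overlap. Seller 2 is alone in the market in Epoch I, the two sellers compete in Epoch II, and seller 1 is alone in Epoch III. The competition in Epoch II is a non-cooperative game, and its outcome is well defined when the Nash equilibrium is unique. Theorem 1 of \cite{Fan} establishes uniqueness when Epoch III has at most 12 stages. For a longer Epoch III, that paper allows for several equilibria and supplies a rule for choosing among them.

The literature has three main ways of proving uniqueness in games of this kind: by a matrix criterion, by comparison of total loads, and by contraction.

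The matrix criterion is due to Rosen \cite{Rosen}, and is the one used in \cite{Fan}. A symmetrized Jacobian is shown to be positive definite by computing its leading principal minors. This matrix stops being positive definite when Epoch III has 13 stages, which explains the bound of 12.

Comparison of total loads goes back to Orda, Rom, and Shimkin \cite{Orda}, who prove uniqueness for routing over parallel links with player-specific costs; see also \cite{Richman}. The work in \cite{HT} transforms multimarket Cournot games into such routing games. The leasing game is a routing game too (Section~\ref{s:unique}), so the bound of 12 can already be removed by these results. The proof has two rounds. First, the links are split according to whether their total load rises from one equilibrium to the other, and a suitably chosen player yields a contradiction unless all total loads agree. A second argument then shows that the individual loads agree. The recent proof in \cite[Theorem 4.1]{Harks}, for more general strategy spaces, has the same two rounds. This is the simplest earlier proof that we know, and the closest to ours.

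In the contraction approach, one bounds how far each player's best response moves when the rival's strategy moves, and then chains the bounds. The work in \cite{Yu} treats two-user water-filling in this way, and the work in \cite{Mertzios} proves fast convergence of best responses for two-player routing.

In this paper, we show that for the leasing game a single summation is enough. Under the assumptions of \cite{Fan} (two sellers, a linear price, and the inequality (\ref{e:assume}) below), the contributions are the following. 1) We prove uniqueness for any length of Epoch III. The idea of comparing a player's Lagrange multipliers at two equilibria is taken from \cite{Orda}. The step that we have not found elsewhere is to give each seller's differences their own sign, chosen by this comparison, and then add them up. No matrix, total load, second round, or best-response map is needed. 2) We express the equilibrium by one formula in two scalars, which proves existence without a fixed-point theorem. 3) We reuse the uniqueness argument to show that seller 1's revenue in Epoch II is Lipschitz continuous in the bandwidth it reserves for Epoch III. The first of these is the main result and does not depend on the other two.

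Section~\ref{s:model} states the game. Section~\ref{s:NE} proves uniqueness and gives the formula, and Section~\ref{s:reserve} treats the reserved bandwidth. An example follows in Section~\ref{s:example}, and Section~\ref{s:conclusion} concludes.

\section{System Model and Problem Formulation}\label{s:model}

The model is that of \cite{Fan}. Stages are numbered backwards in time. Epoch III has $m=|\NIII|\ge 0$ stages, and the stages of Epoch II form the set $\NII=\{m+1,\dots,l\}$, where $l>m$. All sums over $n$ run over $\NII$. When $i\in\{1,2\}$ denotes a seller, $j$ denotes the other one.

Seller $i$ owns bandwidth $Q_i$. Seller 1 reserves $Q_1^{\text{III}}\in[0,Q_1]$ for Epoch III, and seller 2 enters Epoch II with $Q_2^{\text{II}}\in[0,Q_2]$. The stocks available in Epoch II are therefore
\[
B_1=Q_1-Q_1^{\text{III}},\qquad B_2=Q_2^{\text{II}}.
\]
A strategy of seller $i$ is a vector of offers $d_{n,i}\ge0$, $n\in\NII$, with $\sum_n d_{n,i}\le B_i$. A pair $d$ of such strategies is called a feasible profile.

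The unit price in stage $n$ is $C_0-C_1(d_{n,1}+d_{n,2})$, where $C_1>0$ and
\begin{equation}\label{e:assume}
C_0>2C_1(Q_1+Q_2).
\end{equation}
Bandwidth leased by seller $i$ in stage $n$ is paid for over $w_{n,i}$ stages, where $w_{n,1}=n$ and $w_{n,2}=n-m$. Thus the revenue of seller $i$ in Epoch II is
\[
R_i(d)=\sum_n w_{n,i}\big(C_0-C_1(d_{n,1}+d_{n,2})\big)d_{n,i},
\]
and its marginal revenue in stage $n$ is
\begin{equation}\label{e:M}
M_{n,i}(d)=\frac{\partial R_i}{\partial d_{n,i}}=w_{n,i}\big(C_0-C_1(2d_{n,i}+d_{n,j})\big).
\end{equation}
By (\ref{e:assume}), $M_{n,i}(d)>0$ at every feasible profile.

A Nash equilibrium is a feasible profile at which neither seller can raise its revenue by changing only its own strategy. By \cite[Theorem 1]{Rosen}, a game has an equilibrium if its strategy sets are nonempty, compact, and convex, and each payoff is continuous in the profile and concave in the player's own strategy. These conditions hold here. This is how existence is obtained in \cite{Fan}; Theorem~\ref{t:formula} below gives an independent proof.

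\section{The Nash Equilibrium in Epoch II}\label{s:NE}

\subsection{Uniqueness for Any Length of Epoch III}\label{s:unique}

We start from the usual first-order conditions.

\begin{lem}\label{l:foc}
Let $d$ be a Nash equilibrium, and define the \emph{threshold} of seller $i$ as $\lambda_i=\max_n M_{n,i}(d)$. Then $\sum_n d_{n,i}=B_i$, and for every $n$,
\begin{equation}\label{e:foc}
M_{n,i}(d)\le\lambda_i,\quad\text{with equality if } d_{n,i}>0.
\end{equation}
\end{lem}
\begin{IEEEproof}
Since marginal revenues are positive, a seller with unused stock would gain by offering a little more. If $d_{n,i}>0$ and $M_{n,i}(d)<\lambda_i$, seller $i$ would gain by moving a little bandwidth from stage $n$ to a stage that attains the maximum.
\end{IEEEproof}

\begin{theorem}\label{t:unique}
For every value of $|\NIII|$, the game of Section~\ref{s:model} has exactly one Nash equilibrium.
\end{theorem}
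\begin{IEEEproof}
Existence was noted in Section~\ref{s:model}. Let $d$ and $d'$ be equilibria, with thresholds $\lambda_i$ and $\lambda_i'$. For each seller separately, subtract its offer under the higher threshold from its offer under the lower one:
\begin{equation}\label{e:delta}
\delta_{n,i}=\begin{cases}
d'_{n,i}-d_{n,i} & \text{if } \lambda_i\ge\lambda_i',\\
d_{n,i}-d'_{n,i} & \text{if } \lambda_i<\lambda_i'.
\end{cases}
\end{equation}
We claim that
\begin{equation}\label{e:key}
\delta_{n,i}<0\quad\Longrightarrow\quad 2|\delta_{n,i}|\le|\delta_{n,j}|.
\end{equation}
Consider the first case of (\ref{e:delta}); the second is the same with $d$ and $d'$ exchanged. Then $d_{n,i}>d'_{n,i}\ge0$, so (\ref{e:foc}) gives
\[
M_{n,i}(d)=\lambda_i\ge\lambda_i'\ge M_{n,i}(d').
\]
By (\ref{e:M}), this reads $2(d_{n,i}-d'_{n,i})\le d'_{n,j}-d_{n,j}$, and (\ref{e:key}) follows.

By (\ref{e:key}), whichever of $\delta_{n,1}$ and $\delta_{n,2}$ has the larger absolute value (either one, in a tie) is non-negative, and it strictly outweighs the other if that is negative. Hence $\delta_{n,1}+\delta_{n,2}>0$ unless both terms are zero. But $\sum_n(\delta_{n,1}+\delta_{n,2})=0$, because each seller leases its whole stock in both equilibria. So every $\delta_{n,i}$ is zero, and $d=d'$.
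\end{IEEEproof}

Remark: The case $|\NIII|\le12$ is Theorem 1 of \cite{Fan}. The weights $w_{n,i}$, which cause the bound there, cancel here, because a marginal revenue is only ever compared between the two equilibria for the same seller and the same stage. Since there is never more than one equilibrium, the selection rule of \cite{Fan} is not needed.

Remark: To relate the game to \cite{Orda}, view stage $n$ as a link on which seller $i$ pays $w_{n,i}C_1z+(l-w_{n,i})C_0$ per unit when the total load is $z$. A seller that leases its whole stock then has total cost $lC_0B_i-R_i(d)$. The two-round proof is also elementary, and it covers any number of players. The proof above gives up that generality, since it compares just two numbers in each stage. In return, it reaches the individual offers directly, with one comparison and one sum.

\subsection{A Formula for the Equilibrium}

The equilibria are located in \cite{Fan} by trying exponentially many decompositions of $\NII$, according to which sellers are active in each stage. We instead take the thresholds as the unknowns. This parametrization is known from water-filling \cite{Altman} and routing \cite{BL}, and lowering a threshold until sales match supply is used in \cite{HM}.

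For $\lambda=(\lambda_1,\lambda_2)\in\mathbb{R}^2$, define
\begin{equation}\label{e:formula}
t_{n,i}=\frac{C_0-\lambda_i/w_{n,i}}{C_1},\qquad
d_{n,i}(\lambda)=\max\left\{0,\ \min\left\{\frac{t_{n,i}}{2},\ \frac{2t_{n,i}-t_{n,j}}{3}\right\}\right\},
\end{equation}
and let $D_i(\lambda)=\sum_n d_{n,i}(\lambda)$.

\begin{theorem}\label{t:formula}
In the game of Section~\ref{s:model}, the two equations
\begin{equation}\label{e:clear}
D_1(\lambda)=B_1,\qquad D_2(\lambda)=B_2
\end{equation}
have a solution. For every solution $\lambda$, the profile $d(\lambda)$ is a Nash equilibrium.
\end{theorem}
\begin{IEEEproof}
We first check that $d(\lambda)$ satisfies (\ref{e:foc}) for every $\lambda$. By (\ref{e:M}), that condition says that $2d_{n,i}+d_{n,j}\ge t_{n,i}$, with equality if $d_{n,i}>0$. Fix $n$, and name the sellers so that $t_{n,i}\ge t_{n,j}$. Then (\ref{e:formula}) gives
\begin{equation}\label{e:cases}
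(d_{n,i},d_{n,j})=\begin{cases}
(0,\,0) & \text{if } t_{n,i}\le0,\\
(t_{n,i}/2,\,0) & \text{if } t_{n,i}>0 \text{ and } t_{n,i}\ge2t_{n,j},\\
\big((2t_{n,i}-t_{n,j})/3,\,(2t_{n,j}-t_{n,i})/3\big) & \text{if } 0<t_{n,i}<2t_{n,j}.
\end{cases}
\end{equation}
In each case, substitution shows that the condition holds for both sellers. In particular, whenever $d(\lambda)$ is feasible, we have $\lambda_i\ge M_{n,i}(d(\lambda))>0$.

Next, let $\Lambda$ be the set of $\lambda\in[0,\infty)^2$ with $D_i(\lambda)\le B_i$ for both $i$. It is closed, and it contains $(lC_0,lC_0)$, where all offers vanish. So some $\lambda\in\Lambda$ minimizes $\lambda_1+\lambda_2$, and both of its entries are positive. Suppose that $D_i(\lambda)<B_i$, and lower $\lambda_i$ slightly. By continuity, $D_i$ stays below $B_i$. By (\ref{e:formula}), $D_j$ does not increase. The new point lies in $\Lambda$, contrary to minimality. Thus $\lambda$ solves (\ref{e:clear}).

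Finally, let $\lambda$ be any solution of (\ref{e:clear}), and put $d=d(\lambda)$. This profile is feasible, so $\lambda_i>0$. If seller $i$ switches to a strategy $(e_n)$, then by concavity and (\ref{e:foc}) it gains at most
\[
\sum_n M_{n,i}(d)\,(e_n-d_{n,i})\le\lambda_i\Big(\sum_n e_n-B_i\Big)\le0.
\]
Hence $d$ is a Nash equilibrium.
\end{IEEEproof}

Remark: The cases in (\ref{e:cases}) are the closed-form expressions (29) and (30) of \cite{Fan}, with the decomposition now determined by $\lambda$. Also, both sellers are idle in stage $n$ exactly when $t_{n,1}\le0$ and $t_{n,2}\le0$. As $\lambda_i>0$, each $t_{n,i}$ increases with $n$. So if a stage is idle, all stages of Epoch II with a lower index are idle, which is Theorem 2 of \cite{Fan}.

\section{Dependence on the Bandwidth Reserved by Seller 1}\label{s:reserve}

Seller 1 still has to choose $x=Q_1^{\text{III}}$. By Theorem~\ref{t:unique}, its equilibrium revenue in Epoch II is a well-defined function $U(Q_1-x)$. Theorem 3 of \cite{Fan} writes this function as a difference of two increasing functions on each interval over which one decomposition stays feasible. Inequality (\ref{e:key}) gives such a representation on the whole range of $x$.

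\begin{theorem}\label{t:lip}
In the game of Section~\ref{s:model}, keep $Q_2^{\text{II}}$ fixed, and let $d$ and $d'$ be the equilibria for the reserves $x,x'\in[0,Q_1]$. Then
\begin{equation}\label{e:lip}
\sum_n\big(|d_{n,1}-d'_{n,1}|+|d_{n,2}-d'_{n,2}|\big)\le3|x-x'|.
\end{equation}
Moreover, $U(Q_1-x)$ is Lipschitz continuous in $x$, and $U(Q_1-x)=G(x)-H(x)$, where $H(x)=4lC_0x$ and $G$ are both increasing on $[0,Q_1]$.
\end{theorem}
\begin{IEEEproof}
Define $\delta_{n,i}$ by (\ref{e:delta}). The proof of (\ref{e:key}) did not use the stocks, so (\ref{e:key}) still holds. It implies
\[
|\delta_{n,1}|+|\delta_{n,2}|\le3(\delta_{n,1}+\delta_{n,2}).
\]
Indeed, this is clear if both terms are non-negative. Otherwise they are $-a$ and $b$ with $b\ge2a>0$, and $a+b\le3(b-a)$. By Lemma~\ref{l:foc}, $\sum_n\delta_{n,1}=\pm(x-x')$ and $\sum_n\delta_{n,2}=0$. Summing over $n$ gives (\ref{e:lip}).

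On the segment joining $d$ and $d'$, the partial derivatives of $R_1$ are $M_{n,1}$ and $-nC_1d_{n,1}$. By (\ref{e:assume}), they are at most $lC_0$ in absolute value. Hence $|U(Q_1-x)-U(Q_1-x')|\le3lC_0|x-x'|$, and $G(x)=U(Q_1-x)+4lC_0x$ is increasing.
\end{IEEEproof}

\section{Numerical Example}\label{s:example}

The following instance lies just outside the range of \cite[Theorem 1]{Fan}, and can be checked by hand. Take $C_0=480$, $C_1=1$, $|\NIII|=13$, $\NII=\{14,15\}$, $B_1=Q_1=102$, and $B_2=Q_2=60$. The matrix used in \cite{Fan} has, for stage 14, the principal submatrix
\[
\begin{bmatrix}56&15\\15&4\end{bmatrix}.
\]
Its determinant is $-1$, so the positive-definiteness test fails. With $\lambda=(5040,636)$, formula (\ref{e:formula}) gives the values below.
\begin{center}
\begin{tabular}{c|cc|cc}
\hline
$n$ & $t_{n,1}$ & $t_{n,2}$ & $d_{n,1}$ & $d_{n,2}$\\
\hline
15 & 144 & 162 & 42 & 60\\
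14 & 120 & $-156$ & 60 & 0\\
\hline
\end{tabular}
\end{center}
The offers add up to 102 and 60. They form a Nash equilibrium by Theorem~\ref{t:formula}, and there is no other by Theorem~\ref{t:unique}.

\section{Conclusions}\label{s:conclusion}

For the two-seller leasing game with a linear price satisfying (\ref{e:assume}), we have proved uniqueness of the Nash equilibrium, for any length of Epoch III, by one signed sum. The same inequality bounds how the equilibrium moves with the reserved bandwidth, and the equilibrium itself is given by a formula in two thresholds. With three or more sellers, one seller's change can be outweighed by the others together, so the argument does not carry over as it stands. In that case the method of \cite{Orda} remains available.

\end{document}
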